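# Continuous-Time Mean–Risk Portfolio Selection with a Finite Sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jin, Yan and Zhou showed that, in a complete continuous-time market, the least downside risk compatible with a given expected gain is in general not attained. This paper studies how closely it can be approached when risk is computed from a sample: $N$ gains, earned in independent copies of the market, are compared with their own average. The market has zero interest, a bounded risk premium, and an atomless pricing kernel with essential infimum zero, and the target gain is positive. For every right-continuous downside risk function of superlinear polynomial growth, convex or not, the optimal sample risk converges to the infimum, but *more slowly than any power of $N$*. If the risk premium is deterministic with integrated square $s^2$, the gap is asymptotic to an explicit multiple of $\exp(-s\sqrt{2\ln N})$.

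For a class of smooth convex risk functions containing the semivariance, the sample problem always has a solution, and the gap is $O(1/N)$ exactly when the original problem has one. When it has none and the risk premium is deterministic, forbidding the use of information across copies multiplies the gap asymptotically by $e^{s^2}$. Finally, in a Black–Scholes market sampled $N$ times over a fixed horizon, the least expected realized semivariance is smaller than that of a constant holding by a factor asymptotic to $\ln N$.

## 1 Introduction

The risk of an investment is defined through a probability distribution, but it is reported through a sample. A fund is judged by its last $N$ periods, and a group of $N$ managers by the spread of their results. For the variance the distinction is minor. We will show that it is substantial for the semivariance of Markowitz [12] and for other measures of downside risk.

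Jin, Yan and Zhou [10] studied the minimization of $Ef(x(T)-Ex(T))$ for a prescribed $Ex(T)$ in a complete Brownian market. They computed the infimum for the semivariance and proved that it is in general not attained. They extended the non-attainment to other downside risks, and for convex $f$ they identified the targets that admit an optimal portfolio. A solution does exist in a single period [9], and related continuous-time models have been solved under a cap on terminal wealth [5]. The nearly optimal payoffs in [10] contain a lottery ticket with a very large prize and a very small probability. This raises the question of how much of the infimum survives in a finite sample, where such a prize may never be seen.

When the $N$ investments run simultaneously, this is an instance of the convergence problem of mean field control [11]. The rate $1/N$ was obtained by Germain, Pham and Warin [6] for smooth value functions, and by Jackson and Lacker [8] for smooth displacement convex costs. The latter also bound by $O(1/N)$ the loss from letting each agent observe only its own state. Algebraic rates without convexity are given in [2, 3, 13]. These theorems do not apply here, because a portfolio is unbounded, carries no running cost, and acts on the volatility. On the financial side, Goetzmann, Ingersoll, Spiegel and Welch [7] showed that common performance statistics can be manipulated by trading. We are not aware of an earlier rate for the sample version of the model in [10].

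In this paper we first prove that there is *no* algebraic rate for downside risks of superlinear polynomial growth, under the assumptions stated in Section 2. If $\int_0^T|\theta|^2dt\le s^2$ for the risk premium $\theta$, every policy misses the infimum by at least a multiple of $\exp(-s\sqrt{2\ln N})$ for large $N$. For deterministic $\theta$ the bound is asymptotically attained, constant included. For random $\theta$ the convergence can be arbitrarily slow.

We then turn to smooth convex risk functions of quadratic growth. Here the existence criterion of [10] separates the rate $O(1/N)$ from the slow rate, with nothing in between. In the slow regime with deterministic $\theta$, sharing information between the $N$ investments improves the leading constant by exactly $e^{s^2}$. The semivariance thus gives a convex control problem with linear dynamics in which both of the $O(1/N)$ estimates just quoted from [8] fail by more than any power.

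Our lower bound starts from inequality (19) of [10], in which the pricing kernel is reduced by its essential infimum. In a sample, that role passes to the smallest of $N$ kernels. The obstacle is that the sample mean is random and under the investor's control. We remove it by constructing $N$ modified kernels whose average equals one on every path. For the upper bound we use lottery tickets as in [10, Section 5], but sell all of them at the moment their total value reaches a prescribed level.

The paper proceeds as follows. Section 2 sets up the models and Section 3 constructs the modified kernels. Section 4 treats general downside risk, Section 5 smooth convex risk, and Section 6 the semivariance on a fixed horizon. Section 7 concludes.

## 2 Problem formulation

We use the market of [10] with zero interest rate, and measure wealth from its initial value. Let $W$ be a standard multidimensional Brownian motion on $[0,T]$ with augmented filtration $\{\mathcal F_t\}$. The risk premium $\theta(\cdot)$ is progressively measurable with $|\theta|\le K$. A portfolio is described by its volatility exposure $u(\cdot)$, and is *admissible* if it is progressively measurable and $E\int_0^T|u|^2dt<\infty$. The gain and the pricing kernel satisfy

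$$dx=u\cdot(dW+\theta\,dt),\quad x(0)=0;\qquad d\rho(t)=-\rho(t)\,\theta\cdot dW,\quad\rho(0)=1.$$

Write $\rho:=\rho(T)$. Both $\rho$ and $1/\rho$ have moments of all orders.

We use the standard replication theorem ([4]; [10, Section 2]). Every terminal gain lies in $L^2$ and has $E[\rho x(T)]=0$. Conversely, for each $X\in L^2(\mathcal F_T)$ there is an admissible portfolio with $E[\rho X]+x(t)=E[\rho X|\mathcal F_t]/\rho(t)$ for all $t$. Hence, for a target $z>0$, the problem of [10] has the value

$$V:=\inf\{Ef(Y):\ Y\in L^2(\mathcal F_T),\ EY=0,\ E[\rho Y]=-z\}.\tag{1}$$

The following two assumptions hold throughout.

**Assumption 2.1** The law of $\rho$ has no atom, and $P(\rho<\delta)>0$ for every $\delta>0$.

This is weaker than Assumption 5.2 of [10]. It holds if $\theta$ is deterministic and not a.e. zero.

**Assumption 2.2** The function $f:\mathbf R\to[0,\infty)$ is nonincreasing and right continuous, and $\{f=0\}=[b,\infty)$ for some $b\ge0$. There are $1<r_1\le r_2$ and $c,C>0$ with $c|y|^{r_1}-C\le f(y)\le C(1+|y|^{r_2})$ for $y\le0$.

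The case $b=0$ is that of downside risk. An example is $f(y)=y_-^r$ with $r>1$.

Now take $N\ge2$ independent copies of the market. The $i$-th copy runs during $I_i=[t_i,t_i+T]$, where the $t_i\ge0$ are arbitrary fixed times. Its Brownian motion $W_i$ is frozen outside $I_i$, and its risk premium $\theta_i$ vanishes there. Put $S:=T+\max_it_i$. Let $\rho_i(t)$ be the kernel of copy $i$, and $\rho_i:=\rho_i(S)$. The choice $t_i=0$ describes $N$ cooperating managers, while $t_i=(i-1)T$ describes the track record of one investor.

**Definition 2.1** A *policy* is a square-integrable process $u=(u_1,\dots,u_N)$, progressively measurable for the joint filtration of all copies, with $u_i=0$ outside $I_i$. It is *distributed* if each $u_i$ is adapted to copy $i$ alone.

The term "distributed" is taken from [8]. Let $dx_i=u_i\cdot(dW_i+\theta_idt)$ with $x_i(0)=0$, and set

$$X_i:=x_i(S),\qquad Y_i:=X_i-\bar X.$$

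A bar always denotes an average over $i$. The sample problem is

$$\text{Minimize}\quad J_N(u):=\frac1N\sum_{i=1}^NEf(Y_i),\qquad\text{subject to}\quad E\bar X=z.\tag{2}$$

Its infimum is denoted by $V_N$, and its infimum over distributed policies by $V_N^{\rm d}$.

Positive constants $c,C$ may change from line to line. They do not depend on $N$, and all asymptotic statements are uniform in the $t_i$. We write $\|\cdot\|_k$ for the $L^k$ norm and $q(p):=\inf\{x:P(\rho\le x)\ge p\}$. Thus $P(\rho\le q(p))=p$, and $q(p)\to0$ as $p\downarrow0$.

We next describe the infimum in (1). For $v>0$ let $g(v)$ be the smallest minimizer of $y\mapsto f(y)+vy$, put $g(0):=b$, and define

$$\psi(v):=\min_y\{f(y)+vy\}=f(g(v))+vg(v),\qquad v\ge0.$$

The properties of $g$ and $\psi$ that we need are in Proposition A.1. Together with Assumption 2.1 they show that

$$h(\nu):=-E[\rho g(\nu\rho)],\qquad m(\nu):=-Eg(\nu\rho)$$

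are continuous and nondecreasing on $[0,\infty)$, with $h(0)=-b$ and $h(\infty)=\infty$. Let $\mu>0$ be the largest solution of $h(\mu)=z$, and set

$$Y^*:=g(\mu\rho),\qquad m:=m(\mu)=-EY^*.$$

If $b=0$, then $Y^*\le0$ and $E[\rho Y^*]<0$. So **$m>0$ always holds for downside risk**.

The next result is in substance that of [10]. We prove it because our hypotheses differ.

**Proposition 2.1** *If $m>0$, then $V=Ef(Y^*)=\mu z+E\psi(\mu\rho)$, and (1) has no optimal solution.*

*Proof:* For feasible $Y$,

$$Ef(Y)=\mu z+E[f(Y)+\mu\rho Y]\ge\mu z+E\psi(\mu\rho)=Ef(Y^*).$$

By Proposition A.1(iii), equality forces $Y=Y^*$ a.s., which contradicts $EY=0$.

For $\nu>\mu$, the minimality of $g(\nu\rho)$ gives

$$Ef(g(\nu\rho))\le Ef(Y^*)+\nu\,(h(\nu)-z).\tag{3}$$

If $\nu$ is close to $\mu$, then $(h(\nu)-z)/m(\nu)\in(0,1)$. This number equals $E[\rho\,|\,\rho\le q(p)]$ for some $p\in(0,1)$, since the latter is continuous in $p$ with limits $0$ and $1$. Then $g(\nu\rho)+m(\nu)p^{-1}\mathbf 1_{\rho\le q(p)}$ is feasible, and its risk is at most the left side of (3). Let $\nu\downarrow\mu$. □

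## 3 Pricing Kernels with a Constant Average

The average $\bar\rho$ is random, and its covariance with $\bar X$ depends on the policy. To eliminate this term, we pass each increment of one kernel to the other kernels with the opposite sign:

$$dZ_i=-Z_i\theta_i\cdot dW_i+dR_i,\qquad dR_i=\frac1{N-1}\sum_{j\ne i}Z_j\theta_j\cdot dW_j,\tag{4}$$

with $Z_i(0)=1$ and $R_i(0)=0$. This linear system has bounded coefficients. It therefore has a unique solution, whose running supremum has all moments. The solution may take negative values. Write

$$Z_i:=Z_i(S),\quad D_i:=Z_i-\rho_i,\quad D^*:=\max_i|D_i|,\quad Z_*:=\min_iZ_i,\quad\rho_*:=\min_i\rho_i.$$

**Lemma 3.1** *Let $\sigma:=K\sqrt T$.*

(i) *$\bar Z=1$, and $\frac1N\sum_iE[Z_iY_i]=-z$ for every feasible policy.*

(ii) *For $k\ge2$ there are $C_k,N_k$, depending only on $k$ and on an upper bound for $\sigma$, such that for $N\ge N_k$,*

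$$\|D_i\|_k\le C_k\sigma N^{-1/2},\qquad\|D^*\|_k\le C_k\sigma N^{-1/4}.$$

(iii) *$E[\xi D_i]=0$ for every $\xi\in L^4$ that depends only on copy $i$.*

*Proof:* (i) The increments $dZ_i$ sum to zero. By Itô's formula, $Z_i(t)x_i(t)$ is a local martingale. It is dominated by $\sup_t|Z_i(t)|\sup_t|x_i(t)|\in L^1$, so $E[Z_iX_i]=0$. Hence $\frac1N\sum_iE[Z_iY_i]=-E[\bar Z\bar X]=-z$.

(ii) Put $A:=\max_j\sup_t\|Z_j(t)\|_k^2<\infty$. The $W_j$ are orthogonal, so the Burkholder–Davis–Gundy and Minkowski inequalities give

$$\|R_i(t)\|_k^2\le C_k\sigma^2A/N.$$

The difference $D_i(t):=Z_i(t)-\rho_i(t)$ satisfies $dD_i=-D_i\theta_i\cdot dW_i+dR_i$. The same inequalities give

$$\|D_i(t)\|_k^2\le C_kK^2\int_{I_i\cap[0,t]}\|D_i(r)\|_k^2\,dr+C_k\sigma^2A/N.$$

As $I_i$ has length $T$, Gronwall's lemma yields $\|D_i(t)\|_k^2\le C_k\sigma^2A/N$. Since $\|\rho_i(t)\|_k^2\le e^{(k-1)\sigma^2}$, it follows that $A\le2e^{(k-1)\sigma^2}+C_k\sigma^2A/N$. So $A$ is bounded for large $N$, which proves the first estimate. For $k\ge4$ the second follows from $E(D^*)^k\le\sum_iE|D_i|^k$, and smaller $k$ are covered by $k=4$.

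(iii) Itô's formula gives $D_i=\rho_i\int_0^S\rho_i(t)^{-1}dR_i(t)$. The integral is a square-integrable stochastic integral with respect to the $W_j$, $j\ne i$. The variable $\xi\rho_i\in L^2$ is a constant plus a stochastic integral with respect to $W_i$. The two are therefore orthogonal. □

Let $\nu>0$ and $\Lambda\in L^2$ be such that $v_i:=\Lambda+\nu Z_i\ge0$ for all $i$. Since $\sum_iY_i=0$, part (i) shows that every feasible policy satisfies

$$J_N(u)=\nu z+\frac1N\sum_iE[f(Y_i)+v_iY_i]\ \ge\ \nu z+\frac1N\sum_iE\psi(v_i).\tag{5}$$

The multiplier $\Lambda$ may be *random*, because the deviations $Y_i$ sum to zero on every path. This is what distinguishes (2) from (1).

Define

$$s^2:=\operatorname{ess\,sup}\int_0^T|\theta|^2dt,\qquad a_N:=\sqrt{2\ln N},\qquad\varepsilon_N:=\exp\Big(-\frac{s^2}2-s\,a_N\Big).$$

Note that $N^\gamma\varepsilon_N\to\infty$ for every $\gamma>0$.

**Lemma 3.2** *We have $E\rho_*\ge\varepsilon_N$. For every $k\ge1$ there is $c_k>0$ with $q(p)\ge c_kp^{1/k}$. If $\theta$ is deterministic, then*

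$$q(p)\sim\exp\Big(-\frac{s^2}2-s\sqrt{2\ln(1/p)}\Big)\quad\text{as }p\downarrow0.\tag{6}$$

*Proof:* The variables $M_i:=\int\theta_i\cdot dW_i$ satisfy $Ee^{tM_i}\le e^{t^2s^2/2}$. Hence $E\max_iM_i\le\inf_{t>0}(t^{-1}\ln N+ts^2/2)=sa_N$. Jensen's inequality gives $E\rho_*\ge\exp(E\ln\rho_*)\ge\varepsilon_N$.

The second claim follows from $p=P(\rho\le q(p))\le q(p)^kE\rho^{-k}$.

For deterministic $\theta$, we have $q(p)=\exp(-s^2/2-s\Phi^{-1}(1-p))$, where $\Phi$ is the standard normal distribution function. Finally, $\Phi^{-1}(1-p)=\sqrt{2\ln(1/p)}+o(1)$. □

## 4 The Sample Mean–Downside-risk Model

This section requires neither convexity nor continuity of $f$.

**Theorem 4.1** *Under Assumptions 2.1 and 2.2, suppose that $m>0$, as is always the case when $b=0$. Then, as $N\to\infty$,*

$$(\mu m-o(1))\,E\rho_*\ \le\ V_N-V\ \le\ (\mu m+o(1))\;q\Big(\frac{(\ln N)^2}N\Big).\tag{7}$$

*In particular, $V_N\to V$ and $\liminf_N(V_N-V)/\varepsilon_N\ge\mu m$, so that $N^\gamma(V_N-V)\to\infty$ for every $\gamma>0$. If $\theta$ is deterministic, then*

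$$V_N-V\sim\mu m\,\exp\Big(-\frac{s^2}2-s\sqrt{2\ln N}\Big).\tag{8}$$

We prove the two sides of (7) separately. Taking $\nu=\mu$ and $\Lambda=-\mu Z_*$ in (5) gives

$$V_N\ge\underline V_N:=\mu z+\frac1N\sum_iE\psi(v_i),\qquad v_i:=\mu(Z_i-Z_*).\tag{9}$$

**Proposition 4.1** *If $m>0$, then $\underline V_N\ge V+(\mu m-o(1))E\rho_*$.*

*Proof:* Put $w_i:=\mu(\rho_i-\rho_*)$. Then $0\le w_i\le\mu\rho_i$ and $|v_i-w_i|\le2\mu D^*$. By Lemma 3.1(ii), each moment of $v_i$ and $w_i$ is bounded for large $N$. Proposition A.1(i),(ii) and the Cauchy–Schwarz inequality now give

$$E|\psi(v_i)-\psi(w_i)|\le CN^{-1/4}.$$

Proposition A.1(ii) also gives $\psi(\mu\rho_i)\le\psi(w_i)+\mu\rho_*g(w_i)$. Using Proposition 2.1, we obtain

$$\underline V_N\ge V-\frac\mu N\sum_iE[\rho_*g(w_i)]-CN^{-1/4}.\tag{10}$$

Fix $\delta>0$. The variables $\gamma_i:=g(\mu(\rho_i-\delta)_+)$ are independent and identically distributed, with all moments. Denote their mean by $-m_\delta$. On $\{\rho_*\le\delta\}$ we have $g(w_i)\le\gamma_i$. The complementary event has the exponentially small probability $P(\rho>\delta)^N$, and there $g(w_i)\le b$. Since $\rho_*\le\rho_1$ and $\|\bar\gamma+m_\delta\|_2=O(N^{-1/2})$,

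$$\frac1N\sum_iE[\rho_*g(w_i)]\le E[\rho_*\bar\gamma]+E[\rho_1(b-\bar\gamma)\mathbf 1_{\rho_*>\delta}]\le-m_\delta E\rho_*+O(N^{-1/2}).$$

By Lemma 3.2, $N^{-1/4}=o(E\rho_*)$. Thus (10) yields $\liminf_N(\underline V_N-V)/E\rho_*\ge\mu m_\delta$. As $g$ is a.s. continuous at $\mu\rho$, dominated convergence gives $m_\delta\to m$ as $\delta\downarrow0$. □

**Proposition 4.2** *If $m>0$, then the upper bound in (7) holds.*

*Proof:* Fix $\eta\in(0,1)$, and put $p:=(\ln N)^2/N$ and $\delta:=N^{-1/4}$. In copy $i$ consider the ticket

$$L_i:=(1+2\eta)\,\frac mp\,\mathbf 1_{\rho_i\le q(p)},$$

whose price is $\beta:=E[\rho_iL_i]\le(1+2\eta)\,m\,q(p)$.

Choose $\nu$ with $h(\nu)=z':=z+\beta+\delta$, and write $Y_i':=g(\nu\rho_i)$ and $m':=m(\nu)$. Since $\mu$ is the largest solution of $h(\mu)=z$, we have $\nu\to\mu$ and $m'\to m$. So for large $N$,

$$\beta+\delta<m'\le(1+\eta)m.$$

Let $L_i(t)$ be the value of the portfolio replicating $L_i$. It is continuous and nonnegative, and it equals $\beta$ before $I_i$ and $L_i$ afterwards. Define

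$$\tau:=\inf\{t:\bar L(t)=m'\}\wedge S,\qquad\ell_i:=L_i(\tau).$$

Then $\ell_i\ge0$ and $\bar\ell\le m'$. If $\bar\ell<m'$, then $\bar L(S)<m'$, so at most $(1-\eta/3)Np$ tickets win. The number of winning tickets is binomial with parameters $N$ and $p$. By Chernoff's bound, this event has probability at most $\exp(-\eta^2(\ln N)^2/18)$. Hence $E\bar\ell\ge m'-\delta/2$ for large $N$, and

$$0<\kappa:=\frac{m'-\beta-\delta}{E\bar\ell-\beta}\le1-\frac\delta{2m'}.$$

In particular, $\kappa\bar\ell\le m'-\delta/2$.

Now set

$$X_i:=(Y_i'+z')+\kappa(\ell_i-\beta).$$

The first bracket has price zero and can be replicated in copy $i$. The second is the gain of a portfolio in copy $i$ stopped at $\tau$. So the $X_i$ are the gains of a policy. This policy is feasible, because $E\bar X=-m'+z'+(m'-\beta-\delta)=z$. Moreover,

$$Y_i=Y_i'+\kappa\ell_i-\bar Y'-\kappa\bar\ell\ \ge\ Y_i'-(\bar Y'+m')+\delta/2.$$

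Thus $f(Y_i)\le f(Y_i')$ unless $\bar Y'+m'>\delta/2$. By Chebyshev's inequality, this exceptional event has probability at most $C/(N\delta^2)=CN^{-1/2}$. On it, $f(Y_i)\le f(Y_i'-\bar Y'-m')$, and the right side is bounded in $L^2$ by Assumption 2.2 and Proposition A.1(i). With (3) we conclude that

$$J_N(u)\le Ef(Y_1')+CN^{-1/4}\le V+\nu(\beta+\delta)+CN^{-1/4}.$$

Lemma 3.2 gives $N^{-1/4}=o(q(p))$. Therefore $\limsup_N(V_N-V)/q(p)\le(1+2\eta)\mu m$. Let $\eta\downarrow0$. □

Propositions 4.1 and 4.2 give (7). The remaining assertions of Theorem 4.1 follow from Lemma 3.2. In particular, for deterministic $\theta$, formula (6) gives $q((\ln N)^2/N)\sim\varepsilon_N$.

For a given $s$, a deterministic risk premium therefore gives the fastest possible order of convergence. There is no slowest order.

**Example 4.1** Let $f(y)=y_-^2$, and let $\delta_N\in(0,1)$ decrease strictly to zero. Choose a continuous, strictly increasing distribution function $F$ on $[0,1]$ with $F(\sqrt{\delta_N})=1/(2N)$. With $W$ one-dimensional, let $\ell$ be a function of $W(T/2)$ with distribution $F$. Put $\theta=0$ on $[0,T/2]$, then $\theta=1$ until $\rho(t)$ first reaches $\ell$, and $\theta=0$ afterwards.

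The variable $\rho$ equals either $\ell$ or $\exp(W(T/2)-W(T)-T/4)$, so it has no atom. For each $\delta>0$, there is positive probability that $\ell<\delta$ and that this level is reached. Hence Assumption 2.1 holds.

Since $\rho\ge\ell$, we have $P(\rho_*\ge\sqrt{\delta_N})\ge1/2$, so $E\rho_*\ge\sqrt{\delta_N}/2$. By (7), $V_N-V\ge\delta_N$ for all large $N$.

## 5 The Smooth Convex Model

In this section we strengthen Assumption 2.2.

**Assumption 5.1** The function $f$ is convex and continuously differentiable, and it vanishes on $[b,\infty)$ for some $b\ge0$. There are $0<c_1\le c_2$ such that $c_1(y'-y)\le f'(y')-f'(y)\le c_2(y'-y)$ for $y<y'\le b$.

This covers the semivariance and the shifted semivariance of [10, Examples 6.3 and 6.6]. Put $\chi:=(\rho-1)/\operatorname{Var}\rho$, so that $E\chi=0$ and $E[\rho\chi]=1$.

**Theorem 5.1** *Under Assumptions 2.1 and 5.1, both $V_N$ and $V_N^{\rm d}$ are attained for every $N\ge2$.*

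*Proof:* In each case the feasible policies form a closed affine subset of a Hilbert space. This set is nonempty, since one can replicate $z(1-\chi)$ in each copy. The functional $J_N$ is convex and continuous, so it suffices to show that it is coercive.

Let $y_i(t):=x_i(t)-\bar x(t)$. By Itô's formula, the drift of $\sum_iy_i^2$ is

$$2\sum_iy_i\,u_i\cdot\theta_i+\Big(1-\frac1N\Big)\sum_i|u_i|^2\ \ge\ \frac14\sum_i|u_i|^2-4K^2\sum_iy_i^2.$$

Consequently $E\int_0^S\sum_i|u_i|^2dt\le4e^{4K^2S}E\sum_iY_i^2$. Since $\sum_i(Y_i)_+=\sum_i(Y_i)_-$, we have $\sum_iY_i^2\le(N+1)\sum_i(Y_i)_-^2$. Coercivity now follows from $f(y)\ge c_1y_-^2/2$. □

Suppose that $\xi$ is feasible for (1), and replicate $z+\xi$ in each copy. Then $Y_i=\xi_i-\bar\xi$, and $f(Y_i)\le f(\xi_i)-f'(\xi_i)\bar\xi+c_2\bar\xi^2/2$. Also $E[f'(\xi_i)\bar\xi]=E[(f'(\xi)-f'(0))\xi]/N\ge0$. Therefore

$$V_N^{\rm d}\le Ef(\xi)+\frac{c_2}{2N}E\xi^2.\tag{11}$$

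**Theorem 5.2** *Under Assumptions 2.1 and 5.1, the following are equivalent:*

(a) *$m\le0$;*

(b) *problem (1) has an optimal solution;*

(c) *$|V_N-V|+|V_N^{\rm d}-V|=O(1/N)$;*

(d) *$|V_N-V|=O(N^{-\gamma})$ for some $\gamma>0$.*

The equivalence of (a) and (b) is the criterion of [10, Theorem 6.3] in the present setting.

*Proof:* Proposition 2.1 gives (b)⇒(a), Theorem 4.1 gives (d)⇒(a), and (c)⇒(d) is trivial. It remains to derive (b) and (c) from (a).

The function $g$ is now continuous and strictly decreasing. Define $\lambda_1>0$ by $g(\lambda_1)=-z$. For $\lambda\in[0,\lambda_1]$, the equation $E[\rho g(\lambda+\nu\rho)]=-z$ has a unique root $\nu(\lambda)\ge0$. This root is continuous in $\lambda$ and positive for $\lambda<\lambda_1$. The quantity $Eg(\lambda+\nu(\lambda)\rho)$ equals $-m\ge0$ at $\lambda=0$ and $-z$ at $\lambda=\lambda_1$, so it vanishes at some $\lambda<\lambda_1$.

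For this pair $(\lambda,\nu)$, the variable $\xi:=g(\lambda+\nu\rho)$ is feasible for (1) and minimizes $f(y)+(\lambda+\nu\rho)y$ pointwise. Hence it is optimal, and

$$V=\nu z+E\psi(\lambda+\nu\rho).$$

This proves (b). By (11), $V_N\le V_N^{\rm d}\le V+C/N$.

For the lower bound, apply (5) with $\Lambda=\lambda+\Lambda_0$, where $\Lambda_0:=\nu(Z_*)_-$. Then $v_i-(\lambda+\nu\rho_i)=\Lambda_0+\nu D_i$. Proposition A.1(iv) and Lemma 3.1(ii),(iii) give

$$V_N\ge V+E[\Lambda_0\bar\xi]-C\,E\Lambda_0^2-C/N.$$

If $Z_i<0$, then $|D_i|>\rho_i$. Hence $(Z_i)_-\le D_i^2/\rho_i$, and

$$E\Lambda_0^2\le\nu^2\sum_iE[D_i^4\rho_i^{-2}]\le C/N.$$

Since also $E\bar\xi^2\le C/N$, we obtain $V_N\ge V-C/N$. □

The policy of Proposition 4.2 uses all the copies to decide when to sell. A distributed policy cannot do so. It must buy tickets that win more often, so that their total payoff is stabilized by averaging alone. The next theorem gives the resulting cost.

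**Theorem 5.3** *Under Assumptions 2.1 and 5.1, let $\theta$ be deterministic and $m>0$. Then $V_N^{\rm d}-V\sim e^{s^2}\mu m\,\varepsilon_N$. Consequently,*

$$\lim_{N\to\infty}\frac{V_N^{\rm d}-V}{V_N-V}=e^{s^2}.$$

*Proof:* Write $a=a_N$, and put $p:=ae^{sa}/N$ and $p':=e^{sa}/(aN)$. Both $\sqrt{2\ln(1/p)}$ and $\sqrt{2\ln(1/p')}$ equal $a-s+o(1)$. By (6),

$$q(p)\sim q(p')\sim e^{s^2}\varepsilon_N.$$

*Upper bound.* Let $L:=mp^{-1}\mathbf 1_{\rho\le q(p)}$ and $\beta:=E[\rho L]\le mq(p)$. Then $\xi:=Y^*+L-\beta\chi$ is feasible for (1), and $E\xi^2\le C/p$. Since $f'(Y^*)=-\mu\rho$,

$$Ef(\xi)\le Ef(Y^*-\beta\chi)\le V+\mu\beta+C\beta^2.$$

As $1/(Np)=o(\varepsilon_N)$, inequality (11) gives the required upper bound.

*Lower bound.* A distributed policy is a list of $N$ portfolios for the original market. The cost $J_N$ is convex and symmetric in this list, and the constraint is linear and symmetric. Averaging an optimal policy over permutations, we may assume that $X_i=z+\xi_i$, where the $\xi_i$ are independent copies of some $\xi$ feasible for (1). Then $Y_1=U-R$, where

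$$U:=\Big(1-\frac1N\Big)\xi_1,\qquad R:=\frac1N\sum_{j\ge2}\xi_j$$

are independent and centered. Hence

$$V_N^{\rm d}=Ef(U)+E\Delta(U,R),\qquad\Delta(y,r):=f(y-r)-f(y)+f'(y)r\ge0.$$

In particular, $Ef(U)$ is bounded in $N$, and so is $E\xi_-^2$.

Put $\delta:=z/4$. We have

$$z/2\le-E[\rho U]\le\delta+\|\rho\|_4\,\|U_-\|_2\,P(U<-\delta)^{1/4},$$

so $P(U<-\delta)\ge c$. Let $y<-\delta$. For $r\ge-\delta$, Assumption 5.1 gives $\Delta(y,r)\ge c_1r^2/2$. For $r<-\delta$, convexity in $r$ then gives $\Delta(y,r)\ge c_1\delta|r|/2$. Fix a constant $M\ge\max(\delta,2E\xi_-)$ independent of $N$. It follows that

$$E\Delta(U,R)\ge c\,E[R^2\mathbf 1_{R\ge-M}].$$

Let $Q:=\frac1N\sum_{j\ge2}(\xi_j)_-$. On $\{R<-M\}$ we have $M<|R|\le Q\le2(Q-EQ)$. Thus $E[R^2\mathbf 1_{R<-M}]\le4\operatorname{Var}Q\le C/N$. Since $ER^2\ge EU^2/N$, we arrive at

$$V_N^{\rm d}\ge Ef(U)+\alpha EU^2-C/N,\qquad\alpha:=c/N.\tag{12}$$

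For the semivariance, the first two terms form the weighted mean–variance criterion of [10, Section 3], with upside weight of order $1/N$.

Let $\zeta:=q(p')$. Considering separately the cases $\rho\ge\zeta$ and $\rho<\zeta$, we have for every $y$

$$f(y)+\alpha y^2+\mu(\rho-\zeta)y\ \ge\ \psi(\mu(\rho-\zeta)_+)-\frac{\mu^2\zeta^2}{4\alpha}\mathbf 1_{\rho<\zeta}.$$

Insert $y=U$ and take expectations, using $EU=0$ and $E[\rho U]=-(1-1/N)z$. Since $(\rho-\zeta)_+=\rho-\rho\wedge\zeta$, Proposition A.1(iv) and (12) give

$$V_N^{\rm d}\ge V-\mu E[(\rho\wedge\zeta)Y^*]-C\zeta^2-CNp'\zeta^2-C/N.$$

By dominated convergence, $E[(\rho\wedge\zeta)Y^*]=-(m+o(1))\zeta$. Also $Np'\zeta=O(1/a)$. Hence $V_N^{\rm d}-V\ge(\mu m-o(1))\zeta$, as required. The limit of the ratio follows from (8). □

The matching bounds also describe the optimal policies of (2). Almost all of their upside is earned in a very small number of copies.

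**Theorem 5.4** *Under the hypotheses of Theorem 5.3, take an optimal policy of (2) for each $N$. Fix $\delta>0$, and let $\mathcal I$ be the set of indices of the $k_N:=\lceil e^{\delta a_N}\rceil$ largest gains. Then, in probability,*

$$\frac1N\sum_{i\in\mathcal I}(Y_i-b)_+\to m,\qquad\frac1N\sum_{i\notin\mathcal I}(Y_i-b)_+\to0.$$

*Proof:* Proposition 4.1, Lemma 3.2 and (8) give $V_N-\underline V_N=o(\varepsilon_N)$. With $v_i$ as in (9), the identity in (5) and Proposition A.1(iv) imply

$$\frac1N\sum_iE\Big[\frac{c_1}2\big(Y_i\wedge b-g(v_i)\big)^2+v_i(Y_i-b)_+\Big]=o(\varepsilon_N).\tag{13}$$

Now $|g(v_i)-g(\mu\rho_i)|\le C(\rho_*+D^*)$, which tends to zero in $L^2$. By (13) and the law of large numbers, $\frac1N\sum_iY_i\wedge b\to-m$. Since $\sum_iY_i=0$, it follows that $\frac1N\sum_i(Y_i-b)_+\to m$.

Let $\mathcal J:=\{i:\rho_i\le q(k_N/(2N))\}$. By (6), $q(k_N/(2N))\sim e^{s\delta}\varepsilon_N$ and $q((\ln N)/N)\sim\varepsilon_N$. With probability tending to one,

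$$|\mathcal J|\le k_N,\qquad\rho_*\le q((\ln N)/N),\qquad D^*\le N^{-1/5}.$$

On this event, for large $N$, we have $v_i\ge c\,\varepsilon_N$ for every $i\notin\mathcal J$. Thus (13) gives $\frac1N\sum_{i\notin\mathcal J}(Y_i-b)_+\to0$ in probability. When $|\mathcal J|\le k_N$, the sum over $i\notin\mathcal I$ is no larger than this one. □

**Example 5.1** Let $f(y)=(y-b)_-^2$. Then $g(v)=b-v/2$, so

$$\mu=\frac{2(z+b)}{E\rho^2},\qquad m=\frac{z+b}{E\rho^2}-b.$$

The gap is $O(1/N)$ for $z\le b\operatorname{Var}\rho$, and it decays more slowly than any power for every larger $z$. For $b=1$ this is the existence threshold found in [10, Example 6.6].

**Example 5.2** Let $f(y)=y_-^2$ and let $\theta$ be deterministic. Then $V=z^2e^{-s^2}$, and

$$\frac{V_N-V}V\sim2e^{-3s^2/2-s\sqrt{2\ln N}},\qquad\frac{V_N^{\rm d}-V}V\sim2e^{-s^2/2-s\sqrt{2\ln N}}.$$

The constraint on the mean is not responsible for these rates. By homogeneity, the unconstrained minimum of $J_N(u)-E\bar X$ is $-z^2/(4V_N)$, and the same formula holds with $V_N^{\rm d}$ and $V$ for the other two problems. With constant $\theta$ and $t_i=0$, this is a mean field control problem with linear dynamics and a convex terminal cost with Lipschitz gradient. Both its convergence error and its loss from distributed control are of exact order $\varepsilon_N$.

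## 6 The Mean–Semivariance Model on a Fixed Horizon

So far the length of each period has been fixed. We now take a constant $\theta\ne0$, fix a horizon $H$, and put $T=H/N$ and $t_i=(i-1)T$. The copies join into one Black–Scholes market on $[0,H]$. Policies are just admissible portfolios in that market, and the $X_i$ are the gains over consecutive periods. The sum $\sum_i(X_i-\bar X)_-^2$ is the centered version of the realized semivariance of [1].

Prescribe the total expected gain $Ex(H)=G>0$. The constant portfolio $u=G\theta/(|\theta|^2H)$ has expected realized semivariance $(1-1/N)\,G^2/(2|\theta|^2H)$. The following theorem says how far this figure can be lowered.

**Theorem 6.1** *In this setting, as $N\to\infty$,*

$$\min_{Ex(H)=G}\ E\sum_{i=1}^N(X_i-\bar X)_-^2\ \sim\ \frac{G^2}{2|\theta|^2H\ln N}.$$

*Proof:* The minimum exists by Theorem 5.1. It equals $NV_N$ with $f(y)=y_-^2$, $z=G/N$ and $s=|\theta|\sqrt{H/N}$. We must show that $V_N\sim z^2/(sa_N)^2$.

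By Lemma 3.1(i) and $\sum_iY_i=0$, every feasible policy satisfies

$$z=-\frac1N\sum_iE[(Z_i-Z_*)Y_i]\le J_N(u)^{1/2}\max_i\|Z_i-Z_*\|_2.$$

We have $1-\rho_*\le-\ln\rho_*=s\Gamma+s^2/2$, where $\Gamma$ is the maximum of $N$ independent standard normal variables. Hence

$$0\le Z_i-Z_*\le|\rho_i-1|+s|\Gamma|+s^2/2+2D^*.$$

Here $\|\Gamma\|_2\sim a_N$ and $\|\rho_i-1\|_2=(e^{s^2}-1)^{1/2}\sim s$. Lemma 3.1(ii), with $\sigma=s$, gives $\|D^*\|_2=o(s)$. Therefore $V_N\ge(1-o(1))z^2/(sa_N)^2$.

Conversely, let $p:=(\ln N)/N$ and $\beta:=E[\rho\,|\,\rho\le q(p)]$. The gains

$$X_i:=\frac z{1-\beta}\Big(\frac1p\mathbf 1_{\rho_i\le q(p)}-\beta\Big)$$

have price zero and mean $z$. Since $sa_N\to0$,

$$1-\beta\ge1-q(p)=1-\exp\big(-s^2/2-s\Phi^{-1}(1-p)\big)\sim sa_N.$$

Let $B$ be the binomial number of winning tickets. Then $(Y_i)_-\le\frac z{1-\beta}\cdot\frac B{Np}$, and so

$$J_N(u)\le\frac{z^2}{(1-\beta)^2}\Big(1+\frac1{Np}\Big)\le(1+o(1))\frac{z^2}{(sa_N)^2}.\qquad\square$$

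**Remark 6.1** The realized variance admits no such reduction. Lemma 3.1 gives $z=-\frac1N\sum_iE[(Z_i-1)Y_i]$ and $\|Z_i-1\|_2\sim s$. Hence $E\sum_iY_i^2\ge(1-o(1))G^2/(|\theta|^2H)$, and the constant portfolio attains this bound asymptotically.

## 7 Conclusion

We have given a quantitative form to the non-existence results of Jin, Yan and Zhou. For the risk functions considered here, their unattained infimum is the limit of the optimal sample risks, but no policy approaches it at an algebraic rate. For deterministic risk premia we have found the exact rate and constant. For smooth convex risk functions we have also shown that an algebraic rate is equivalent to existence in the original problem, and, for deterministic risk premia, computed the value of shared information.

Some cases remain open. For random risk premia, (7) gives two-sided bounds that we have not shown to be asymptotically equal. The factor $e^{s^2}$ has been proved only under Assumption 5.1. Negative targets and random interest rates, both of which are allowed in [10], have not been treated.

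## Appendix

### A Some Properties of $g$ and $\psi$

**Proposition A.1** *Under Assumption 2.2, $g$ is well defined and the following hold.*

(i) *$g$ is nonincreasing, $g(0+)=b$, $g(\infty)=-\infty$, and $-C(1+v^{1/(r_1-1)})\le g(v)\le b$.*

(ii) *For $v,w\ge0$, $\psi(w)\le\psi(v)+g(v)(w-v)$. Hence $|\psi(w)-\psi(v)|\le(|g(v)|+|g(w)|)\,|w-v|$.*

(iii) *For all but countably many $v>0$, $g$ is continuous at $v$ and $g(v)$ is the only minimizer of $f(y)+vy$.*

(iv) *Under Assumption 5.1, $f'(g(v))=-v$, and $g$ is strictly decreasing and Lipschitz. Moreover, for $v,w\ge0$ and $y\in\mathbf R$,*

$$\psi(w)\ge\psi(v)+g(v)(w-v)-(w-v)^2/c_1,$$

$$f(y)+vy-\psi(v)\ge\frac{c_1}2\big(y\wedge b-g(v)\big)^2+v(y-b)_+.$$

*Proof:* For $v>0$, the function $f(y)+vy$ is lower semicontinuous and tends to $+\infty$ as $|y|\to\infty$. Its minimizers therefore form a nonempty compact set. Any minimizer satisfies $y\le b$ and $f(y)\le v(b-y)$. With the lower growth bound on $f$, this gives the bounds in (i). It also gives $f(g(v))\to0$ as $v\downarrow0$, whence $g(v)\to b$. For every $y$ we have $g(v)\le y+f(y)/v$, so $g(\infty)=-\infty$.

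Let $y$ and $y'$ be minimizers for $v$ and $v'$, where $v<v'$. Adding the two minimality inequalities gives $y'\le y$. So $g$ is nonincreasing, and every minimizer for $v$ lies in $[g(v+),g(v-)]$. This proves (i) and (iii). Part (ii) follows from $\psi(w)\le f(g(v))+wg(v)$.

Under Assumption 5.1, the first-order condition is $f'(g(v))=-v$. Thus $g$ is strictly decreasing, and Lipschitz with constant $1/c_1$. By (ii), $\psi(w)\ge\psi(v)+g(w)(w-v)$, which gives the first inequality of (iv). For the second, write

$$f(y)+vy=f(y\wedge b)+v(y\wedge b)+v(y-b)_+$$

and use the strong convexity of $f$ on $(-\infty,b]$. □
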